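# The cost of unknown eigenvectors in diagonal ARH(1) estimation and prediction

Claude

*Autonomous unpublished manuscript*

**Summary**

In the diagonal ARH(1) model, the autocovariance operator $C$ and the autocorrelation operator $\rho$ share their eigenvectors. We determine how much is lost when these eigenvectors are unknown. For eigenvalues $C_j\asymp j^{-\alpha}$ and $|\rho_j|\lesssim j^{-\beta}$, the minimax risks are found, up to constants, in operator norm, in Hilbert-Schmidt norm and for prediction. In estimation, the rate for known eigenvectors is retained if and only if $\beta\geq1$. In prediction, the parametric rate $1/n$ is retained if and only if $\alpha+\beta>2$. In operator norm, the usual diagonal estimator is optimal for $\beta\ge1$. For $\beta<1$, every estimator that is diagonal in the empirical eigenvectors loses a power of $n$, although the model is exactly diagonal. A banded estimator is optimal in all cases.

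## 1. Introduction

The classical estimator of the autocorrelation operator of an autoregressive Hilbertian process of order one (ARH(1) process) projects the data onto the leading empirical eigenvectors of $C$. Its strong consistency is proved in Bosq (2000), and mean-square rates for a regularized version were obtained by Guillas (2001). Caponera & Panaretos (2022) derived rates for a Tikhonov estimator under a source condition. Recently, Mas & Roche (2026) established minimax prediction rates over general smoothness classes. When the eigenvalues of $C$ decay polynomially, all these rates are polynomially slower than $1/n$.

A much smaller model arises if $\rho$ is diagonal in the eigenvectors of $C$, since the process then splits into scalar AR(1) processes. It was studied by Álvarez-Liébana et al. (2017); see also Ruiz-Medina & Álvarez-Liébana (2018). Álvarez-Liébana (2017, Sections 8–9) treats the consistency of diagonal estimators, first with known and then with unknown eigenvectors, and compares the latter estimator numerically with non-diagonal ones. Minimax rates in a diagonal model were obtained by Durastanti & Vidotto (2026) for isotropic processes on the sphere, where the eigenvectors are known.

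We ask whether the dimension reduction offered by the diagonal model survives when the eigenvectors must be estimated, and whether a diagonal estimator is then the right choice. To our knowledge, neither question has been addressed. We answer both with matching upper and lower bounds.

The following heuristic explains the answer. A rotation of $w$ consecutive eigenvectors near the index $j$ changes $\rho$ by up to $j^{-\beta}$, and changes $C$ by a relative amount $w/j$. If $w\le j^{1-\beta}$, the second change is no easier to detect than the first. Within such a group, a full $w\times w$ matrix must therefore be estimated, with squared error $w/n$. For $\beta<1$, this error reaches $j^{-2\beta}$ at $j=n^{1/(1+\beta)}$.

This index lies beyond $\sqrt n$, where relative perturbation bounds for individual eigenvectors (Wahl, 2019; Jirak & Wahl, 2023) cease to apply. Our main tool is a commutator bound on short windows of the empirical spectrum, valid in that range and free of logarithmic factors (Lemma 2). It is proved by iterated Schur complements, a device used for random Schrödinger operators (see, e.g., Imbrie & Mavi, 2016). The observation that the scalar part of a Schur correction does not rotate eigenvectors also appears in arXiv:2612.16989. Banding is familiar from covariance estimation (Bickel & Levina, 2008), and rotations from lower bounds for principal components (e.g., Wahl, 2022).

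Section 2 introduces the model, Section 3 states the results, and Section 4 compares them with earlier rates. All proofs are in the Supplementary Material (Sections S.1–S.4).

## 2. ARH(1) model and minimax risks in the diagonal framework

Let $H$ be an infinite-dimensional real separable Hilbert space, and write $(x\otimes y)(h)=\langle x,h\rangle y$. We observe $X_0,\dots,X_{n-1}$ from the stationary solution of
$$X_t=\rho(X_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z,$$
with centred i.i.d. innovations. Put $C=\mathrm E\{X_0\otimes X_0\}$ and $D=\mathrm E\{X_0\otimes X_1\}=\rho C$. Fix $\alpha>1$, $\beta>0$, $\kappa\ge2$ and $0<r<1$.

**Assumption A1.** $C=\sum_jC_j\,\phi_j\otimes\phi_j$ for an orthonormal basis $\{\phi_j\}$, with
$$C_j\le\kappa j^{-\alpha},\qquad C_j-C_{j+1}\ge\kappa^{-1}j^{-\alpha-1}.$$

**Assumption A2.** $\rho=\sum_j\rho_j\,\phi_j\otimes\phi_j$, with $|\rho_j|\le rj^{-\beta}$.

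**Assumption A3.** The standardized innovations $\xi_{t,j}=\langle\varepsilon_t,\phi_j\rangle/\sqrt{C_j(1-\rho_j^2)}$ are independent, and $\mathrm E\exp(\xi_{t,j}^2/\kappa^2)\le2$.

The spacing condition is that of Hall & Horowitz (2007). Gaussian processes with $C_j=j^{-\alpha}$ are included. The exponents $\alpha,\beta$ correspond to $\delta_1,\delta_2$ in Álvarez-Liébana (2017).

We use the operator norm $\|T\|=\|T\|_{\mathcal L}$, the Hilbert-Schmidt norm $\|T\|_{\mathcal S}$, and the prediction norm $\|T\|_{\mathcal P}=\|TC^{1/2}\|_{\mathcal S}$. Thus $\|\widehat\rho-\rho\|_{\mathcal P}^2$ is the excess mean-square error of the plug-in predictor on an independent copy of the process. For each of these norms, let
$$\mathcal R_\bullet=\inf_{\widehat\rho}\ \sup\ \mathrm E\|\widehat\rho-\rho\|_\bullet^2,$$
where the supremum is over all processes satisfying **Assumptions A1–A3**. Let $\mathcal R^0_\bullet$ be the same quantity when the basis $\{\phi_j\}$ is fixed and known. Statements about the Hilbert-Schmidt risk assume $\beta>1/2$. All constants depend only on $\alpha,\beta,\kappa,r$, and $n$ is sufficiently large.

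## 3. Optimal ARH(1) estimation and prediction

### 3.1. Minimax rates with known eigenvectors

With $X_{t,j}=\langle X_t,\phi_j\rangle$ and $0/0=0$, the diagonal estimator is
$$\widehat\rho_{k}=\sum_{j\le k}\widehat\rho_{n,j}\,\phi_j\otimes\phi_j,\qquad \widehat\rho_{n,j}=\frac{(n-1)^{-1}\sum_{t=0}^{n-2}X_{t,j}X_{t+1,j}}{n^{-1}\sum_{t=0}^{n-1}X_{t,j}^2}.\tag{1}$$
The following benchmark rests on standard arguments.

**Proposition 1.** *We have*
$$\mathcal R^0_{\mathcal L}\asymp\frac{\ln n}{n},\qquad \mathcal R^0_{\mathcal S}\asymp n^{-\frac{2\beta-1}{2\beta}},\qquad \mathcal R^0_{\mathcal P}\asymp\frac1n .$$
*These rates are attained by (1) with $k=\lceil n^{1/(2\beta)}\rceil$.*

### 3.2. Minimax rates with unknown eigenvectors

Let $m=\lfloor n/3\rfloor$ and
$$\widehat C=\frac1m\sum_{t=0}^{m-1}X_t\otimes X_t,\qquad \widehat D=\frac1m\sum_{t=2m-1}^{3m-2}X_t\otimes X_{t+1}.$$
Put
$$\theta=\min(\beta,1),\qquad J=n^{1/(\beta+\max(\beta,1))},\qquad L=\lfloor\theta\log_2J\rfloor .$$
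For $b\ge1$, the $b$th *cell* is the set of $\lambda>0$ with $\lceil\lambda^{-\theta/\alpha}\rceil=b$. Let $\widehat P_b$ be the spectral projector of $\widehat C$ on this cell, with $\widehat P_0=0$. The banded estimator is
$$\overline\rho=\sum_{1\le b<2^{L+1}}\widehat P_b^+\,\widehat D\,\widehat C^{-1}\widehat P_b,\qquad \widehat P_b^+=\widehat P_{b-1}+\widehat P_b+\widehat P_{b+1}.\tag{2}$$

**Proposition 2.** *If $\beta\ge1$, then $\mathcal R_\bullet\asymp\mathcal R^0_\bullet$ for all three norms. If $\beta<1$, then*
$$\mathcal R_{\mathcal L}\asymp n^{-\frac{2\beta}{1+\beta}},\qquad \mathcal R_{\mathcal S}\asymp n^{-\frac{2\beta-1}{1+\beta}},\qquad
\mathcal R_{\mathcal P}\asymp\begin{cases}n^{-1},&\alpha+\beta>2,\\ n^{-1}\ln n,&\alpha+\beta=2,\\ n^{-\frac{\alpha+2\beta-1}{1+\beta}},&\alpha+\beta<2.\end{cases}$$
*For every $\beta$, the estimator (2) attains these rates simultaneously. For $\beta<1$, the lower bounds hold for Gaussian processes even when both sequences $\{C_j\}$ and $\{\rho_j\}$ are known.*

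### 3.3. Estimators that are diagonal in the empirical eigenvectors

Let $C_{n,j}$ and $\phi_{n,j}$ be the decreasing eigenvalues and the eigenvectors of $C_n=n^{-1}\sum_{t=0}^{n-1}X_t\otimes X_t$. Replacing $\phi_j$ by $\phi_{n,j}$ throughout (1) gives the estimator $\widetilde\rho_k$ of Álvarez-Liébana (2017, Section 8.3). More generally, we call *empirically diagonal* any estimator of the form
$$\sum_{j:\,C_{n,j}>0}a_j\,\phi_{n,j}\otimes\phi_{n,j},$$
where the $a_j$ are arbitrary functions of the data.

**Proposition 3.** *(i) If $\beta\ge1$ and $k=\lfloor c_0\sqrt{n/\ln n}\rfloor$, with $c_0>0$ small enough, then*
$$\sup\mathrm E\|\widetilde\rho_k-\rho\|^2\asymp\mathcal R_{\mathcal L}.$$

*(ii) If $\beta<1$, every empirically diagonal estimator satisfies*
$$\sup\mathrm E\|\widehat\rho-\rho\|^2\ge c\,n^{-\beta}\asymp n^{\frac{\beta(1-\beta)}{1+\beta}}\,\mathcal R_{\mathcal L}.$$

## 4. Comparative study of the rates

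The table shows the squared risks for $\alpha=6/5$ and $\beta=3/5$, which lie within the parameter ranges considered by Álvarez-Liébana (2017).

| | Operator norm | Hilbert-Schmidt norm | Prediction |
|---|---|---|---|
| Known eigenvectors | $n^{-1}\ln n$ | $n^{-1/6}$ | $n^{-1}$ |
| Unknown eigenvectors | $n^{-3/4}$ | $n^{-1/8}$ | $n^{-7/8}$ |

In this example, empirically diagonal estimators cannot improve on $n^{-3/5}$ in operator norm.

Without diagonality, and for $\alpha\le2\beta<\alpha+1$, the prediction rate in Mas & Roche (2026, Corollary 12) reads $n^{-(\alpha+2\beta-1)/(\alpha+2\beta)}$ in our notation. This is $n^{-7/12}$ in the example. Throughout that range, the diagonal structure gains a power of $n$ even when its basis is unknown.

The simulations in Álvarez-Liébana (2017) use $\beta=11/10$, so they fall in the regime where a diagonal estimator can be optimal. Optimality requires many more than the $k=\lceil\ln n\rceil$ components used there, since any estimator of rank $k$ then has error at least $\rho_{k+1}$.

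Our results concern worst-case risks, so a diagonal estimator may do better for a particular smooth sequence $\{\rho_j\}$. The estimator (2) depends on $\alpha$ and $\beta$, and adaptation to them is not studied.

---

# Supplementary Material

## S.1. Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line. We write $\|\cdot\|_1$ for the trace norm, $[A,B]=AB-BA$, and $\Delta=\widehat C-C$. Everything in this section holds for averages $\widehat C,\widehat D$ of any number $m\asymp n$ of consecutive terms. From **Assumption A1** and the definition of $J$,
$$C_j\asymp j^{-\alpha},\qquad |C_i-C_j|\ge c|i^{-\alpha}-j^{-\alpha}|,\qquad J^{1-\theta}/n=J^{-2\beta},\qquad J^{1+\theta}\le n .$$

The vectors $y_i=(mC_i)^{-1/2}(X_{t,i})_{0\le t<m}\in\mathbb R^m$ are independent, and are linear functions of $\xi=(\xi_{t,i})$. They satisfy $\langle\widehat C\phi_i,\phi_l\rangle=\sqrt{C_iC_l}\,\langle y_i,y_l\rangle$ and $\mathrm E\,y_iy_i^{\top}=T_i/m$, where $T_i=(\rho_i^{|s-t|})_{s,t}$. Moreover,
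$$\operatorname{tr}(T_i-I)=0,\qquad\|T_i-I\|\le2|\rho_i|/(1-r).\tag{3}$$
For a finite set $S$, let $Y_S$ be the matrix with columns $y_i$, $i\in S$.

**Lemma 1.** *For $x\ge0$, each of the following bounds holds with probability at least $1-Ke^{-x}$.*

*(a) For a fixed symmetric matrix $M$,*
$$\big\|Y_S^\top MY_S-\operatorname{diag}\big(m^{-1}\operatorname{tr}MT_i\big)_{i\in S}\big\|\le\frac Km\Big(\|M\|_{\mathcal S}\sqrt{|S|+x}+\|M\|(|S|+x)\Big).$$

*(b) For a fixed bounded $W$ with $\|WCW^*\|\le a$ and $\operatorname{tr}WCW^*\le aq$, where $q\ge1$,*
$$\|W\Delta W^*\|+\|W(\widehat D-D)W^*\|\le Ka\Big(\sqrt{\frac{q+x}m}+\frac{q+x}m\Big).$$

*Proof.* By truncation, we may suppose that $\xi$ has finitely many coordinates.

(a) For a unit vector $v$ we have $Y_Sv=A\xi$, where $AA^\top=m^{-1}\sum v_i^2T_i$ has norm at most $K/m$. Apply the Hanson-Wright inequality (Vershynin, 2018, Theorem 6.2.1) to $A^\top MA$. A union bound over a $1/4$-net of at most $9^{|S|}$ unit vectors finishes the proof.

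(b) We use Krahmer et al. (2014, Theorem 3.1) in the following form. Let $\mathcal A$ be a set of matrices, and let
$$u=\gamma_2(\mathcal A,\|\cdot\|)+\sqrt{1+x}\,\sup_{\mathcal A}\|A\|,$$
where $\gamma_2$ is Talagrand's functional. With probability at least $1-2e^{-x}$,
$$\sup_{\mathcal A}\big|\|A\xi\|^2-\mathrm E\|A\xi\|^2\big|\le Ku\big(u+\sup_{\mathcal A}\|A\|_{\mathcal S}\big).$$
For $\|v\|\le1$, write $m^{-1/2}(\langle WX_t,v\rangle)_t=A_v\xi$. Then $A_v$ is linear in $v$, with $\|A_v\|_{\mathcal S}=\|C^{1/2}W^*v\|$ and $\|A_v\|\le Km^{-1/2}\|C^{1/2}W^*v\|$. The majorizing measure theorem, applied to the ellipsoid $\{C^{1/2}W^*v\}$, gives $\gamma_2\le K\sqrt{aq/m}$. This bounds $\|W\Delta W^*\|$. For $\widehat D$, let $A'_v$ be the corresponding matrix at times $t+1$, apply the same argument to $\{A_v\pm A'_{v'}\}$, and polarize. ∎

Define
$$\delta(\lambda)=\|(C+\lambda)^{-1/2}\Delta(C+\lambda)^{-1/2}\|,\qquad \lambda_*=(\ln n/n)^\alpha,\qquad\Omega=\{\delta(\lambda_*)\le1/2\}.$$
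The function $\delta$ is non-increasing, and $\operatorname{tr}C(C+j^{-\alpha})^{-1}\le Kj$. Lemma 1(b) gives $\mathrm P(\Omega^c)\le Ke^{-cn}$.

On $\Omega$, for $\lambda=j^{-\alpha}\ge\lambda_*$ with real $j\ge c$,
$$\tfrac12(C+\lambda)\le\widehat C+\lambda\le\tfrac32(C+\lambda).\tag{4}$$
Consequently $\|\widehat C\|\le K$, and at most $Kj$ eigenvalues of $\widehat C$ are at least $\lambda$. Also, $\|(C+\lambda)^{1/2}V\|^2\le K\lambda$ for every spectral projector $V$ of $\widehat C$ with $\|\widehat CV\|\lesssim\lambda$.

Write $\mathrm E_\Omega Z=\mathrm E\{Z\mathbf 1_\Omega\}$. For $Z\geq0$ and $w\ge c$, write $Z\prec w$ if
$$\mathrm P\big(\Omega\cap\{Z>K(w+x)\}\big)\le Ke^{-x}\qquad\text{for all }x\ge0.$$
This implies $\mathrm E_\Omega Z^p\le K_pw^p$. Given at most $Kn$ variables $Z_i\prec w_i$, a union bound provides a variable $\zeta\ge0$ such that
$$Z_i\le K(w_i+\zeta)\ \text{ on }\Omega\text{ for all }i,\qquad \mathrm E\,\zeta^2\le K\ln^2n.\tag{5}$$
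Since $\delta\le1/2$ on $\Omega$, Lemma 1(b) also yields
$$n\,\delta(j^{-\alpha})^2\prec j,\qquad c\le j\le KJ.\tag{6}$$

The next result is proved in Section S.4.

**Lemma 2.** *Let $\lambda=j^{-\alpha}$ with $c\le j\le KJ$, and let $cj^{-\theta}\le d\le K$. Let $\widehat P$ be the spectral projector of $\widehat C$ on $[\lambda,(1+d)\lambda]$. Let $A$ be a fixed operator, diagonal in $\{\phi_i\}$, with $\|A\|\le1$. Then*
$$\operatorname{rank}\widehat P\prec jd,\qquad n\lambda^{-2}\big\|\widehat P[A,\widehat C]\widehat P\big\|^2\prec jd .$$

We also use two deterministic facts.

**(F1)** A block matrix with at most $q$ non-zero blocks in each row and column has norm at most $q$ times the largest norm of a block.

**(F2)** If $A\ge a+g$ and $B\le a$ are self-adjoint, with $g>0$, then $\|Z\|\le\|AZ-ZB\|/g$ (Bhatia, 1997, Section VII.2).

## S.2. Upper bounds

### S.2.1. Known eigenvectors

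Apply Lemma 1(b) with $W=C_j^{-1/2}\phi_j\otimes\phi_j$ to the numerator and the denominator in (1). As $|\widehat\rho_{n,j}|\le2$, we obtain
$$\mathrm P\big(n(\widehat\rho_{n,j}-\rho_j)^2>K(1+x)\big)\le Ke^{-x}.$$
Each coefficient thus has mean-square error at most $K/n$, and the largest of the $k$ squared errors has mean at most $K\ln n/n$. The omitted coefficients satisfy $\sup_{j>k}\rho_j^2\le1/n$ and, if $\beta>1/2$, $\sum_{j>k}\rho_j^2\le Kk^{1-2\beta}$. Since $\sum C_j\le K$, the upper bounds in Proposition 1 follow. ∎

### S.2.2. The banded estimator

*Step 1: reductions.* In the definition of $\widehat D$, replace the innovations before time $m$ by an independent copy. This changes $\widehat D$ by at most $Kr^m$ in $L^2$, preserves its law, and makes it independent of $\widehat C$. The estimator (2) is linear in $\widehat D$, has rank at most $m$, and has norm at most $KJ^\alpha\|\widehat D\|$. Hence both this replacement and the event $\Omega^c$ contribute exponentially small amounts to the risks. From now on, $\widehat D$ is independent of $\widehat C$, and we work on $\Omega$.

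For $0\le\ell\le L+1$, *level* $\ell$ is the set of cells $B_\ell=\{b:2^\ell\le b<2^{\ell+1}\}$. Put
$$j_\ell=2^{\ell/\theta},\quad\lambda_\ell=j_\ell^{-\alpha},\quad w_\ell=2^{-\ell}j_\ell,\quad\delta_\ell=\delta(\lambda_\ell),\quad\eta_\ell=j_\ell^{-\theta/2}\delta_\ell+\delta_\ell^2 .$$
With $\Pi_{-1}=0$, define for every $\ell$
$$\Pi_\ell=\sum_{b\in B_\ell}\widehat P_b,\qquad\Pi_\ell^+=\Pi_{\ell-1}+\Pi_\ell+\Pi_{\ell+1},\qquad V_\ell=I-\sum_{h<\ell}\Pi_h.$$
Level $\ell$ contains at most $Kj_\ell$ eigenvalues, all of order $\lambda_\ell$. Its cells have length of order $2^{-\ell}\lambda_\ell$, where the first cell is cut at the bound $K$ on $\|\widehat C\|$. By (6) and $J^{1+\theta}\le n$,
$$\mathrm E_\Omega\,\eta_\ell^2\le Kw_\ell/n .$$

Call a family of operators $Z_\ell=Z_\ell\Pi_\ell$, $\ell\le L$, *small* if
$$\mathrm E_\Omega\Big\|\sum_{\ell\le L} Z_\ell\Big\|^2\le K\frac{w_L+\ln n}n,\qquad \mathrm E_\Omega\|Z_\ell\|_{\mathcal S}^2\le K\frac{j_\ell w_\ell}n.\tag{7}$$
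A family with $\|Z_\ell\|\le K\eta_\ell$ is small, because $\|\sum Z_\ell\|^2\le\sum\|Z_\ell\|^2$ and $\operatorname{rank}\Pi_\ell\le Kj_\ell$.

Since $D=\rho\widehat C-\rho\Delta$,
$$(\overline\rho-\rho)\Pi_\ell=\sum_{b\in B_\ell}\widehat P_b^+(\widehat D-D)\widehat C^{-1}\widehat P_b-\sum_{b\in B_\ell}\widehat P_b^+\rho\Delta\widehat C^{-1}\widehat P_b-\sum_{b\in B_\ell}(I-\widehat P_b^+)\rho\widehat P_b.\tag{8}$$
We show that each of the three terms is small.

*Step 2: the first term.* By Lemma 2, $\operatorname{rank}\widehat P_b^+\prec w_\ell$. Condition on $\widehat C$, and apply Lemma 1(b) with $W=\widehat P_b^+$ and $a=K\lambda_\ell$. There are then variables $N_b\prec w_\ell$ such that the $b$th summand has rank at most $N_b$ and norm at most $K(\sqrt{N_b/n}+N_b/n)$. The first bound in (7) follows from (F1) and (5). The second follows by adding $2^\ell$ terms of order $w_\ell^2/n$.

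*Step 3: the second term.* Put $V=V_{\ell-1}$, and choose $K_1$ such that $\|\widehat CV\|\le K_1\lambda_\ell/2$. Let $P'$ project onto the span of those $\phi_i$ with $C_i>K_1\lambda_\ell$. Write $\rho'=\rho P'$ and $\rho''=\rho-\rho'$, so that $\|\rho''\|\le Kj_\ell^{-\beta}$.

The operator $Z=P'C^{1/2}V$ satisfies
$$Z=C^{-1}Z\widehat C-P'C^{-1/2}\Delta V.$$
The first term on the right has norm at most $\|Z\|/2$. Hence (4) gives $\|Z\|\le K\lambda_\ell^{1/2}\delta_\ell$. Since $\alpha>1$, it follows that
$$\|\rho'V\|\le K\max_{i\le Kj_\ell}i^{\alpha/2-\beta}\,\|Z\|\le K\eta_\ell,\qquad\|\rho V\|\le K(\eta_\ell+j_\ell^{-\beta}).\tag{9}$$
Likewise, $\|(C+\lambda_\ell)^{1/2}\rho V\|\le K\lambda_\ell^{1/2}(\delta_\ell+j_\ell^{-\beta})$. Therefore
$$\|\Pi_\ell^+\rho\Delta\widehat C^{-1}\Pi_\ell\|\le K(\delta_\ell+j_\ell^{-\beta})\delta_\ell\le K\eta_\ell .$$
By (F1), the second term of (8) is small.

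*Step 4: the third term.* By (9) and (F1), the contribution of $\rho'$ has norm at most $K\eta_\ell$. The contribution of $\rho''$ is $(I-\Pi_\ell^+)\rho''\Pi_\ell+O_\ell$. Here $O_\ell$ is the sum of $\widehat P_{b'}\rho''\widehat P_b$ over $b\in B_\ell$ and $b'$ in levels $\ell-1,\ell,\ell+1$, with $|b-b'|\ge2$.

For the first part it suffices, by taking adjoints, to bound $Z=U\rho''V_{h+2}$, where $U=I-V_{h+1}$ and $h\in\{\ell-2,\ell\}$. The definition of the cells gives $\|\widehat C^{-1}U\|\,\|\widehat CV_{h+2}\|\le1/2$. As $\rho''$ commutes with $C$,
$$Z=\widehat C^{-1}Z\widehat C+\widehat C^{-1}U[\Delta,\rho'']V_{h+2}.$$
By (4), $\|\widehat C^{-1}U(C+\lambda_\ell)^{1/2}\|^2\le K/\lambda_\ell$. Thus $\|Z\|\le K\|\rho''\|\delta_\ell\le K\eta_\ell$.

Now consider $O_\ell$. To each pair $(b,b')$, attach the largest $s\ge0$ for which the dyadic intervals of length $2^s$ containing $b$ and $b'$ are neither equal nor adjacent. These intervals are then separated by one or two intervals of the same length. Grouping the cells accordingly gives $O_\ell=\sum_{s\le\ell}O_{\ell,s}$. The matrix $O_{\ell,s}$ has at most $K2^{\ell-s}$ non-zero blocks, with at most four in each row and column.

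The two spectral intervals of such a block are at distance at least $c2^{s-\ell}\lambda_\ell$, and lie in a common deterministic window of relative width $d\asymp2^{s-\ell}$. Apply Lemma 2 to that window, and then (F2), noting that $\|\rho''\|\le K2^{-\ell}$. For some $N\prec2^sw_\ell$, the block has rank at most $N$ and norm at most $K2^{-s}\sqrt{N/n}$. There are at most $Kn$ blocks over all levels, so (F1) and (5) give
$$\|O_\ell\|\le K\sum_s2^{-s}\sqrt{\frac{2^sw_\ell+\zeta}n}\le K\sqrt{\frac{w_L+\zeta}n}.$$
Also,
$$\mathrm E_\Omega\|O_\ell\|^2_{\mathcal S}\le K\sum_s2^{\ell-s}4^{-s}\frac{(2^sw_\ell)^2}n\le K\frac{j_\ell w_\ell}n.$$
Finally, $\|\sum_\ell O_\ell\|\le3\max_\ell\|O_\ell\|$ by (F1). Hence the third term is small.

*Step 5: conclusion.* Let $V=V_{L+1}$, so that $(\overline\rho-\rho)V=-\rho V$. Recall that $w_L/n\asymp J^{-2\beta}$. By (9), $\mathrm E_\Omega\|\rho V\|^2\le KJ^{-2\beta}$. If $\beta>1/2$, then also $\mathrm E_\Omega\|\rho V\|_{\mathcal S}^2\le KJ^{1-2\beta}$, because $\operatorname{rank}\rho'\le KJ$ and $\|\rho''\|^2_{\mathcal S}\le KJ^{1-2\beta}$. Together with (7), this yields
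$$\mathrm E_\Omega\|\overline\rho-\rho\|^2\le K\Big(J^{-2\beta}+\frac{\ln n}n\Big),\qquad \mathrm E_\Omega\|\overline\rho-\rho\|_{\mathcal S}^2\le KJ^{1-2\beta}.$$

For prediction, (4) gives
$$(I-V)C(I-V)\le K\sum_{\ell\le L}\lambda_\ell\Pi_\ell,\qquad \|VC^{1/2}\|_{\mathcal S}^2\le\sum_i\min(K\lambda_L,C_i)\le KJ^{1-\alpha}.$$
Consequently,
$$\mathrm E_\Omega\|\overline\rho-\rho\|^2_{\mathcal P}\le\frac Kn\sum_{\ell\le L}j_\ell^{2-\theta-\alpha}+KJ^{1-\alpha-2\beta}.$$
The last term has the order of the last summand. Summing the geometric series gives the upper bounds in Proposition 2. ∎

### S.2.3. The diagonal estimator

To prove Proposition 3(i), it suffices to take $\beta=1$, since the classes decrease with $\beta$. Here $\widehat C=C_n$, and $\widehat D=(n-1)^{-1}\sum_{t=0}^{n-2}X_t\otimes X_{t+1}$. Steps 3 and 4 above did not involve $\widehat D$, so they remain valid.

We begin with a weighted perturbation argument, as in Wahl (2019). For $j\le k$, put
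$$g=\kappa^{-1}j^{-\alpha-1},\qquad M_i=\max(|C_i-C_j|,g),\qquad M=\sum_iM_i\,\phi_i\otimes\phi_i .$$
Then $C_i/M_i\le Kj/(1+|i-j|)$ for $i\le2j$, and $C_i/M_i\le K(j/i)^\alpha$ for $i>2j$. Apply Lemma 1(b) with $W=M^{-1/2}$, $a=Kj$, $q=1+\ln j$ and $x=3\ln n$. With probability at least $1-Kn^{-2}$, for all $j\le k$,
$$\|W\Delta W\|+\|W(\widehat D-D)W\|\le\tau_j:=Kj\sqrt{\ln n/n}\le1/4,$$
provided that $c_0$ is small. Since $\|\widetilde\rho_k\|\le2$, we may work on the intersection of this event with $\Omega$.

The min-max principle gives $|C_{n,j}-C_j|\le\tau_jg$. Let $e=\phi_{n,j}$, and let $e'$ be its component orthogonal to $\phi_j$. From $(C-C_{n,j})e=-\Delta e$,
$$\tfrac34\|M^{1/2}e'\|\le\tau_j\big(\sqrt g+\|M^{1/2}e'\|\big).$$
Thus $\|M^{1/2}e'\|\le2\tau_j\sqrt g$ and $\|M^{1/2}e\|^2\le2g$. It follows that
$$C_{n,j}\big|\langle(\widetilde\rho_k-\rho)e,e\rangle\big|=\big|\langle(\widehat D-D)e,e\rangle-\langle\Delta e,\rho e\rangle\big|\le4\tau_jg .$$
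Considering $i\le j/2$ and $i>j/2$ separately shows that $|\rho_i-\rho_j|\sqrt{g/M_i}\le K/j$. Hence $\|(\rho-\rho_j)e\|\le K\tau_j/j$. These bounds combine to
$$\|(\widetilde\rho_k-\rho)\phi_{n,j}\|\le K\sqrt{\ln n/n},\qquad j\le k.\tag{10}$$

For $j\le k$, the numbers $C_{n,j}^{-1/\alpha}$ are of order $j$ and at least $c$ apart. So each cell contains at most $K$ of these eigenvalues, and they all lie in levels up to $L$. With $Q=\sum_{j\le k}\phi_{n,j}\otimes\phi_{n,j}$,
$$(\widetilde\rho_k-\rho)Q=\sum_{b<2^{L+1}}\widehat P_b^+(\widetilde\rho_k-\rho)Q\widehat P_b-\sum_{b<2^{L+1}}(I-\widehat P_b^+)\rho\widehat P_bQ .$$
The first sum has squared norm at most $K\ln n/n$, by (10) and (F1). The second satisfies the same bound in expectation, by Step 4. Finally, $I-Q\le V_\ell$ for a deterministic $\ell$ with $j_\ell\asymp k$. By (9), $\|\rho(I-Q)\|^2$ therefore contributes at most $K(1/n+k^{-2})\le K\ln n/n$. ∎

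## S.3. Lower bounds

All processes in this section are Gaussian, with $C_j=j^{-\alpha}$. We use Fano's inequality: if $N$ laws each have Kullback-Leibler divergence at most $h$ from a common law, then every test between them has average error at least $1-(h+\ln2)/\ln N$.

### S.3.1. Known eigenvectors

Changing one coefficient $\rho_j$ from $0$ to $a$, with $a^2\le1/2$, gives divergence $-\frac{n-1}2\ln(1-a^2)\le na^2$.

Choose the $\rho_j$, $j\le n^{1/(2\beta)}$, independently and uniformly in $\{0,r/(2\sqrt n)\}$, and set the others to zero. The coordinates form independent experiments. By Pinsker's inequality, each has Bayes risk at least $c/n$. Summing with weights $1$ or $C_j$ gives the bounds for $\mathcal R^0_{\mathcal S}$ and $\mathcal R^0_{\mathcal P}$.

For $\mathcal R^0_{\mathcal L}$, apply Fano's inequality to $\rho=a\,\phi_j\otimes\phi_j$, $j\le N=\lfloor n^{1/(4\beta)}\rfloor$, with $a^2=\ln N/(4n)$.

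This completes Proposition 1. Since $\mathcal R_\bullet\ge\mathcal R^0_\bullet$, it also completes Proposition 2 for $\beta\ge1$ and Proposition 3(i). ∎

### S.3.2. Unknown eigenvectors

Let $\beta<1$, and let $j$ run over the powers of two between a large constant and $J$. Put $w=\lfloor j^{1-\beta}\rfloor$ and $a=r(2j)^{-\beta}$. Select $\lfloor j/(2w)\rfloor$ disjoint blocks of $2w$ consecutive indices in $(j,2j]$. Set $\rho_i=a$ on the first half of each block, $\rho_i=-a$ on the second half, and $\rho_i=0$ outside the blocks.

Consider one block, with diagonal matrices $C^{(0)}$ and $\rho^{(0)}$ in a reference basis. For a $w\times w$ matrix $M$ with $\|M\|\le1/5$, rotate the eigenvectors of the block by $e^{S_M}$, where
$$S_M=\begin{pmatrix}0&-M^\top\\M&0\end{pmatrix}.$$
The resulting operators $C^{(M)}$ and $\rho^{(M)}$ satisfy **Assumptions A1–A2**. Since $S_M$ anticommutes with $\rho^{(0)}$, we have $\rho^{(M)}=e^{2S_M}\rho^{(0)}$. The exponential series then gives
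$$\|\rho^{(M)}-\rho^{(M')}\|_{\mathcal S}\ge2a(2-e^{2/5})\|S_M-S_{M'}\|_{\mathcal S}\ge a\|M-M'\|_{\mathcal S}.\tag{11}$$

The matrix $C^{(0)}$ is within $Kj^{-\alpha}w/j\le Kj^{-\alpha}a$ of a multiple of the identity. Therefore
$$j^\alpha\|C^{(M)}-C^{(0)}\|_{\mathcal S}+\|\rho^{(M)}-\rho^{(0)}\|_{\mathcal S}\le Ka\|M\|_{\mathcal S}.$$
The innovation covariance of the block is $(1-a^2)C^{(M)}$. By the chain rule, the divergence of the block's law from its law at $M=0$ equals
$$n\,\mathrm{KL}\big(\mathcal N(0,C^{(M)})\,\|\,\mathcal N(0,C^{(0)})\big)+\frac{n-1}{2(1-a^2)}\big\|(C^{(0)})^{-1/2}(\rho^{(M)}-\rho^{(0)})(C^{(M)})^{1/2}\big\|^2_{\mathcal S}.$$
All the eigenvalues of these covariances are of order $j^{-\alpha}$, so the divergence is at most $Kna^2\|M\|_{\mathcal S}^2$.

At least half of all $w\times w$ sign matrices have norm at most $K\sqrt w$ (Vershynin, 2018, Theorem 4.4.5). By Hoeffding's inequality, a Hamming ball of radius $w^2/4$ contains a proportion at most $e^{-w^2/8}$ of all sign matrices. A greedy selection thus gives at least $e^{w^2/8}/2$ sign matrices of norm at most $K\sqrt w$, any two of which differ in at least $w^2/4$ entries.

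Let $M$ be uniform on this family, multiplied by $c_1/(a\sqrt n)$. Since $j\le J$, we have $w/n\le Ka^2$. For $c_1$ small, therefore, $\|M\|\le1/5$ and the divergence is at most $w^2/32$. By (11) and Fano's inequality, the Bayes risk for estimating $\rho^{(M)}$ in squared Hilbert-Schmidt norm is at least $cw^2/n$.

Draw $M$ independently in each block. The blocks are then independent experiments, so this bound applies to the compression of any estimator to any block. A block has dimension $2w$, and $C\ge(2j)^{-\alpha}$ on it. Hence
$$\mathcal R_{\mathcal L}\ge c\,\frac{J^{1-\beta}}n,\qquad\mathcal R_{\mathcal S}\ge\frac cn\sum_jj^{2-\beta},\qquad\mathcal R_{\mathcal P}\ge\frac cn\sum_jj^{2-\alpha-\beta},$$
where the sums run over the selected powers of two. This completes Proposition 2. ∎

### S.3.3. Empirically diagonal estimators

Let $j=\lceil K_2\sqrt n\rceil$ and $a=rj^{-\beta}$. Take two bases that differ by a rotation through $\pi/4$ in the plane of $\phi_j,\phi_{j+1}$, and call their $j$th vectors $\psi_1$ and $\psi_2$. Model $i$ has the $i$th basis and $\rho=a\,\psi_i\otimes\psi_i$. We first show that the two laws of $C_n$ are within total variation distance $1/2$.

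For a fixed basis, $C_n$ depends only on the inner products of the $y_l$, with $m=n$. All the $y_l$ except $y_j$ are rotation invariant. So the law of $C_n$ depends on $a$ only through the law of $\|y_j\|^2$.

The variable $n\|y_j\|^2$ is a weighted sum of $n$ independent $\chi_1^2$ variables. By (3), the weights have sum $n$ and tend uniformly to $1$. The characteristic function of $\sqrt{n/2}\,(\|y_j\|^2-1)$ therefore converges to $e^{-t^2/2}$. Its modulus is at most
$$(1+t^2/(2n))^{-n/4}\le(1+t^2/8)^{-1}.$$
Fourier inversion and Scheffé's lemma give convergence to the normal law in total variation, and the same holds for $a=0$. Replacing $a$ by $0$ thus changes the law of $C_n$ by $o(1)$ in each model. For $a=0$ the samples are i.i.d., with divergence at most $Kn/j^2$. The claim follows from Pinsker's inequality when $K_2$ is large.

The Gram matrix of the sample has a density, so the positive eigenvalues of $C_n$ are almost surely simple. Let $\mathcal A_i$ be the event that one of their eigenlines makes an angle at most $\arcsin(1/9)$ with $\psi_i$. This event is determined by $C_n$. Since distinct eigenlines are orthogonal, $\mathcal A_1$ and $\mathcal A_2$ are disjoint. Hence, for some $i$, the event $\mathcal A_i$ has probability at most $3/4$ in model $i$.

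Suppose that $\widehat\rho$ is empirically diagonal and $\|\widehat\rho-a\,\psi_i\otimes\psi_i\|\le a/10$. Then $\widehat\rho$ has an eigenvalue at least $9a/10$, with some eigenvector $\phi_{n,l}$. Projecting the eigenvalue equation orthogonally to $\psi_i$ shows that $\mathcal A_i$ occurs. The risk in one of the two models is thus at least $a^2/400\ge cn^{-\beta}$, which proves Proposition 3(ii). ∎

## S.4. Local properties of the empirical eigenvalues and eigenvectors

We now prove Lemma 2. Write $\Theta=\lambda^{-1}\|\widehat P[A,\widehat C]\widehat P\|$. For $x\ge0$, put
$$\tau=\frac1d\sqrt{\frac{jd+x}m}.$$

**Claim.** *There is $\tau_0>0$ with the following property. If $d\le1/36$ and $\tau\le\tau_0$, then, with probability at least $1-Ke^{-x}$,*
$$\operatorname{rank}\widehat P\le Kjd,\qquad\Theta\le K\tau d .$$

*The claim implies the lemma.* If $d>1/36$, then (4) gives $\operatorname{rank}\widehat P\le Kj$ and $\Theta\le K\delta(\lambda)$ on $\Omega$, because $[A,\widehat C]=[A,\Delta]$. The lemma then follows from (6).

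Let $d\le1/36$. When $\tau>\tau_0$, the trivial bound $\Theta\le2d$ gives $\Theta\le K\tau d$. Together with the claim, this proves $n\Theta^2\prec jd$.

For the rank, enlarge $d$ to $d'=K_3(d+x/j)$, with $K_3\ge1$. If $d'>1/36$, then $\operatorname{rank}\widehat P\le Kj\le K(jd+x)$ on $\Omega$. Otherwise, the corresponding $\tau'$ satisfies
$$\tau'^2\le\frac{2j}{md'}\le \frac{Kj^{1+\theta}}{K_3m}\le\tau_0^2$$
for $K_3$ large. The claim then applies to the enlarged window.

*Proof of the claim.* Divide $C$ and $\widehat C$ by $\lambda$, and write $\mu_i=C_i/\lambda$ and $\mu_S=\operatorname{diag}(\mu_i)_{i\in S}$. We reveal the vectors $y_i$ in stages, leaving unrevealed those that could produce an eigenvalue near $1$.

Let $d_s=2^{-s}$, and define $s^*$ by $36d\le d_{s^*}<72d$. Start from $\mathcal I_0=\{i:1/4\le\mu_i\le4\}$. As long as the inverses exist, put
$$G_s=\sum_{i\notin\mathcal I_s}\mu_iy_iy_i^\top,\qquad R_s=(I-G_s)^{-1},\qquad g_s=\frac1m\operatorname{tr}R_s,$$
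$$\mathcal I_{s+1}=\{i\in\mathcal I_s:\ |\mu_i^{-1}-g_s|\le d_{s+1}\}.$$
Indices in $\mathcal I_0$ are of order $j$, and their values $\mu_i^{-1}$ are at least $c/j$ apart. Since $jd\ge c$, it follows that $|\mathcal I_s|\le Kjd_s$ for $s\le s^*$.

Let $\mathcal E_s$ be the event that $R_0,\dots,R_s$ exist and satisfy
$$\|R_0\|\le10,\qquad\|R_0-I\|_1\le K_4j,\qquad\|R_u-R_{u-1}\|\le4/d_u\quad(1\le u\le s).$$
For each fixed set $S$, the event $\mathcal E_s\cap\{\mathcal I_s=S\}$ depends only on $(y_i)_{i\notin S}$. On this event, conditionally on those vectors, $R_s$ is fixed and $Y_S$ has its original law.

*Step 1: the initial event.* Outside $\mathcal I_0$ we have $|\mu_i-1|\ge\frac35(\mu_i+1)$. On $\Omega$, the compression of $\widehat C-I$ to these coordinates therefore has an inverse of norm at most $(3/5-1/2)^{-1}=10$. The corresponding compression of $\widehat C$ has the same non-zero spectrum as $G_0$. Hence $\|R_0\|\le10$.

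If $\sigma_l$ are the eigenvalues of $G_0$, Weyl's inequalities now give
$$\|R_0-I\|_1=\sum_l\frac{\sigma_l}{|1-\sigma_l|}\le11\sum_l\min(\sigma_l,1)\le11\Big(\#\{i:\mu_i>4\}+\sum_{\mu_i<1/4}\mu_i\|y_i\|^2\Big).$$
By Lemma 1(a), with probability at least $1-Ke^{-m}$, we have $\|y_i\|^2\le K(1+m^{-1}\ln i)$ for all $i$. The last display is then at most $K_4j$. As $x\le\tau_0^2m$, we obtain $\mathrm P(\mathcal E_0^c)\le Ke^{-cm}\le Ke^{-x}$ for $\tau_0$ small.

*Step 2: concentration at one stage.* The increment $R_u-R_{u-1}$ has rank at most $|\mathcal I_{u-1}|\le Kjd_u$. Summing the increments on $\mathcal E_s$ gives
$$\|R_s\|\le18/d_s,\qquad\|R_s-I\|_{\mathcal S}^2+\|R_s-I\|_1\le Kj/d_s\le Km\tau^2.\tag{12}$$
In particular, $|g_s-1|\le K\tau$ and $\|R_s\|_{\mathcal S}\le K\sqrt m$. For $i\in\mathcal I_s$, (3) and the Cauchy-Schwarz inequality yield
$$\big|m^{-1}\operatorname{tr}R_sT_i-g_s\big|=m^{-1}\big|\operatorname{tr}(R_s-I)(T_i-I)\big|\le K\tau j^{-\beta}\le K\tau d_s .$$
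The matrix $M=R_s^2-R_s=G_sR_s^2$ is non-negative. By (12), $\operatorname{tr}M\le Km\tau^2$ and $\|M\|\le K/d_s^2$, and so $\|M\|_{\mathcal S}\le K\sqrt m\,\tau/d_s$.

Apply Lemma 1(a) conditionally, to $R_s$ and to $M$, with $x+jd_s$ in place of $x$. Note that $x+jd_s\le m\tau^2d_s^2$. On $\mathcal E_s$, outside an event of probability $Ke^{-x-jd_s}$, the matrix $Y=Y_{\mathcal I_s}$ satisfies
$$\|Y^\top R_sY-g_sI\|\le K\tau d_s,\qquad\|Y^\top G_sR_s^2Y\|\le K\tau^2.\tag{13}$$
The constants do not depend on $s$.

*Step 3: the induction.* Suppose that $\mathcal E_s$ and (13) hold, with $s<s^*$. Let $S=\mathcal I_s\setminus\mathcal I_{s+1}$ and $\Sigma=\mu_S^{-1}-Y_S^\top R_sY_S$. For $\tau_0$ small, (13) and the definition of $\mathcal I_{s+1}$ give $\|\Sigma^{-1}\|\le2/d_{s+1}$. Since $R_s^2=R_s+G_sR_s^2$, they also give $\|R_sY_S\|^2\le2$. By the Woodbury identity, $R_{s+1}$ exists and
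$$R_{s+1}-R_s=R_sY_S\Sigma^{-1}Y_S^\top R_s .$$
This increment has norm at most $4/d_{s+1}$, so $\mathcal E_{s+1}$ holds.

We have $\sum_{s\le s^*}e^{-jd_s}\le K$. Hence $\mathcal E_{s^*}$ and (13) at $s^*$ hold with probability at least $1-Ke^{-x}$.

*Step 4: the eigenvectors in the window.* Work on that event, and drop the index $s^*$. Define $\Xi\phi_i=\mu_i^{1/2}y_i$ for $i\notin\mathcal I$, so that $G=\Xi\Xi^*$. Splitting the coordinates into those outside and those inside $\mathcal I$,
$$\widehat C=\begin{pmatrix}\Xi^*\Xi&B\\B^*&\mu_{\mathcal I}^{1/2}Y^\top Y\mu_{\mathcal I}^{1/2}\end{pmatrix},\qquad B=\Xi^*Y\mu_{\mathcal I}^{1/2}.$$
By (12), $\|(I-\Xi^*\Xi)^{-1}\|\le1/(2d)$. Put
$$F=(I-\Xi^*\Xi)^{-1}B=\Xi^*RY\mu_{\mathcal I}^{1/2}.$$
The second bound in (13) gives $\|F\|\le K\tau$.

Let $\Phi$ be an isometry onto the range of $\widehat P$, with components $\Phi_0$ outside $\mathcal I$ and $\Phi_1$ inside. Then $(\widehat C-I)\Phi=\Phi\Lambda$, where $\Lambda$ is symmetric and $\|\Lambda\|\le d$. The first block row reads
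$$\Phi_0=F\Phi_1-(I-\Xi^*\Xi)^{-1}\Phi_0\Lambda .$$
Thus $\|\Phi_0\|\le2\|F\|\le K\tau<1$. It follows that $\Phi_1$ is injective, and $\operatorname{rank}\widehat P\le|\mathcal I|\le Kjd$.

Substituting into the second block row, and using $I+GR=R$, we find
$$\big(\mu_{\mathcal I}^{1/2}Y^\top RY\mu_{\mathcal I}^{1/2}-I\big)\Phi_1=\Phi_1\Lambda+F^*\Phi_0\Lambda .$$
By the first bound in (13), the diagonal matrix $\Gamma=g\mu_{\mathcal I}-I$ satisfies
$$\|\Phi_1\Lambda-\Gamma\Phi_1\|\le K\tau d.\tag{14}$$

Let $A_0$ and $A_1$ be the two diagonal blocks of $A$. Then
$$\Phi^*[A,\widehat C]\Phi=[\Phi_0^*A_0\Phi_0,\Lambda]+[\Phi_1^*A_1\Phi_1,\Lambda].$$
The first commutator has norm at most $K\tau^2d$. By (14), the second is within $K\tau d$ of $\Phi_1^*[A_1,\Gamma]\Phi_1$, which vanishes because $A_1$ and $\Gamma$ are both diagonal. Hence $\Theta\le K\tau d$. This proves the claim, and with it Lemma 2. ∎
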